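# Necessary and Sufficient Stability Conditions for Linear MPC with Coupled Time-Varying Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for model predictive control (MPC) usually require the terminal cost to be a control Lyapunov function. This paper determines the exact requirement for controllable linear plants with a positive definite quadratic stage cost and a convex differentiable terminal cost. The state converges for every horizon, and for every sequence of convex constraints that keeps the shifted plan feasible, if and only if the terminal law is attractive and one inequality holds around every cycle of terminal states. This condition is strictly weaker than the classical one. For a stabilizing linear terminal law, it is a linear matrix inequality (LMI) when the terminal cost is quadratic, and it remains necessary for time-invariant polytopic constraints that may couple arbitrarily many copies of the plant. For a quadcopter's translational dynamics with a bounded terminal law, no terminal cost of subcubic growth satisfies it. Two further exact tests concern time-varying input sets and a fixed horizon. An LMI characterizes finite-gain stability when sufficiently many copies are coupled. For horizon one and at least two identical axes, the circle criterion characterizes global tracking of all references with a positive thrust margin.

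## I. INTRODUCTION

A quadcopter that follows an aggressive trajectory spends most of its thrust on the reference. The remainder, which is available for feedback, changes with time and is shared by the three axes. MPC handles such coupled time-varying (TV) constraints directly, but its weights must be chosen so that the closed loop stays stable as the constraints change.

Izadi et al. [1] obtain this guarantee for the outer loop of a cascade. They use the quadratic-plus-cubic terminal cost of Kim et al. [2] within the classical framework of [3]. The decrease of the optimal cost depends on the constraints through one fact: the previous plan, shifted and completed by a terminal law, is still feasible. The argument therefore applies to a large class of constraints, but the resulting problem is no longer a quadratic program. This raises the question of which terminal costs give such a guarantee, and whether the cubic term is needed for it.

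Existing results do not answer this question. The classical terminal condition is sufficient, even without exact optimization [3], [4]. The bounds of Grüne [5] for MPC without terminal conditions are tight over a class of plants, rather than for a given plant. Conditions for recursive feasibility and cost descent of one given MPC problem are examined in [6]. Multiplier and contraction methods provide sufficient LMI tests [7]–[9]. For a prescribed constraint set, Löfberg [10] has shown that global asymptotic stability of linear MPC is undecidable.

We fix the plant and the weights and require stability for a whole class of constraints. This leads to exact answers.

1. Theorem 1 gives the necessary and sufficient terminal condition for convergence at all horizons, under all convex constraints that keep the shifted plan feasible. It also shows that the classical condition is the exact one if nonconvex constraints are allowed.
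2. Theorem 2 shows that, for a stabilizing linear terminal law, the same condition is exact for ordinary time-invariant MPC with a terminal set, when any number of copies of the plant may be coupled.
3. Proposition 1 shows that the cubic growth used in [1] cannot be reduced within the class of Theorem 1, if the terminal law is bounded.
4. Theorems 3 and 4 treat TV input sets at a fixed horizon. The first is exact for sufficiently many copies. The second is exact for horizon one, two or more identical axes, and the actual thrust ball.

Several tools are borrowed. The passage from cycle inequalities to storage functions follows Rockafellar [11] and Willems [12]. Theorem 3 uses separation as in the lossless S-procedure [13]. The idea that multiplier tests become exact in high dimension is known from performance estimation [14] and from Lur'e systems [15]. The exactness of circle-type criteria for complex perturbations is classical [16], and Theorem 4 realizes such a perturbation by a feasible reference. The main new step is Lemma 1, which uses a long prediction horizon to store cost and release it later with almost no loss.

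## II. PRELIMINARIES

The Euclidean norm is $|\cdot|$, and $M^*$ is the conjugate transpose of $M$. A matrix is Schur if its spectral radius is less than one. UGAS stands for uniformly globally asymptotically stable. Throughout,
$$x^+=Ax+Bu,\qquad \ell(x,u)=x^\top Qx+u^\top Ru, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the pair $(A,B)$ is controllable, and $Q,R\succ0$. A *trajectory* is a sequence of pairs $(x_t,u_t)$ that obeys (1).

Let $\Pi(\xi)=\xi^\top\Pi\xi$ be the infimum of $\sum\ell(x_t,u_t)$ over all finite trajectories from $0$ to $\xi$, with no cost on the final state. It is a decreasing limit of positive semidefinite quadratic forms, and
$$\Pi(Ax+Bu)\le\Pi(x)+\ell(x,u). \tag{2}$$

We fix one special trajectory $b$, called the *pulse*. It rests at zero for $t<0$, receives an input with $Bu_0\ne0$ at $t=0$, and then follows a linear deadbeat feedback. It vanishes for $t>n$. Its nonzero states form a Jordan chain of a nilpotent matrix, so they are consecutive and linearly independent.

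The terminal cost $V$ is convex and differentiable, with $V\ge0=V(0)$. The terminal law $\kappa:\mathbb R^n\to\mathbb R^m$ satisfies $\kappa(0)=0$. We write $f(y)=Ay+B\kappa(y)$ and $\ell_\kappa(y)=\ell(y,\kappa(y))$. The classical terminal condition [3] is
$$V(f(y))-V(y)\le-\ell_\kappa(y)\quad\text{for all }y. \tag{3}$$
For marginally stable $A$, it can be met with a saturated linear $\kappa$ and a terminal cost of the form $\Theta[x^\top M_qx+\lambda(x^\top M_cx)^{3/2}]$, see [2].

By *$d$ copies* we mean $d$ systems (1) in parallel, with their costs added and $\kappa$ applied to each. They interact only through the constraints. Examples are identical axes of one vehicle and identical vehicles in a fleet.

## III. DYNAMICS AND PROBLEM FORMULATION

The outer loop of the quadcopter in [1] has the error dynamics
$$\dot{\tilde p}=\tilde v,\qquad\dot{\tilde v}=-D\tilde v+a_d,\qquad|a_d+\bar a(t)|\le T_{\max}, \tag{4}$$
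where $D\succ0$ is the diagonal drag matrix and $\bar a$ is the reference thrust vector. Sampling (4), with or without the smoothing filter of [1], gives a system (1) for which $1$ is an eigenvalue of $A$. The attitude loop is not considered here.

A *plan* is a finite trajectory $p=(x_0,u_0,\dots,u_{N-1},x_N)$. Its running cost, total cost and shift are
$$E(p)=\sum_{i=0}^{N-1}\ell(x_i,u_i),\qquad J(p)=E(p)+V(x_N),$$
$$p^+=(x_1,u_1,\dots,x_N,\kappa(x_N),f(x_N)).$$
At time $k$, the MPC selects a plan $p_k$ that minimizes $J$ among the plans that start at $x_k$ and have their input sequence in a set $\mathcal C_k\subset\mathbb R^{mN}$. The entries of $p_k$ are denoted by $x_{i|k}$ and $u_{i|k}$. The input $u_k=u_{0|k}$ is applied, so $x_{k+1}=x_{1|k}$.

Such a closed-loop sequence is a *run* if the inputs of $p_k^+$ belong to $\mathcal C_{k+1}$ for every $k$. It is a *convex run* if, in addition, all $\mathcal C_k$ are closed and convex. The sets may couple inputs and stages, and may be generated online. The scheme of [1], feasibly initialized, produces convex runs.

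**Problem 1.** Characterize the pairs $(V,\kappa)$ for which $x_k\to0$ along every convex run, for every horizon $N$.

A smaller class is obtained from sets $U_t$ that constrain only the input at time $t$.

**Problem 2.** For a given horizon and a quadratic terminal cost, characterize stability under all constraints $u_{i|k}\in U_{k+i}$, where each $U_t$ is closed, convex and contains $0$.

## IV. EXACT TERMINAL CONDITIONS

### A. Time-varying constraints

For two consecutive terminal states $y$ and $y'$, define
$$s(y,y')=\Pi\big(y'-f(y)\big)+\nabla V(y')^\top\big(y'-f(y)\big)-\ell_\kappa(y). \tag{5}$$
The solution of Problem 1 consists of two conditions.

**(C1)** For every $y$, the iterates $f^j(y)$ tend to $0$.

**(C2)** For every $L\ge1$ and all $y_0,\dots,y_L$ with $y_L=y_0$,
$$\sum_{t=0}^{L-1}s(y_t,y_{t+1})\ge0.$$

Optimality restricts the plans at every sample, whereas (C2) concerns only a sum. The following lemma closes this gap. The terminal states and the fluctuations of the running cost can be prescribed independently, at almost no expense.

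**Lemma 1.** Let $y_t\in\mathbb R^n$ and $c_t\in\mathbb R$, $t\in\mathbb Z$, have a common period $L>n$, and let $\varepsilon>0$. For all sufficiently large $N$, there is an $L$-periodic sequence of plans with $x_{0|k+1}=x_{1|k}$ such that:

(a) $x_{N|k}=y_{k+N}$, and $E(p_k)-c_{k+N}$ does not depend on $k$;

(b) $\ell(x_{0|k},u_{0|k})\le\varepsilon$, and $x_{0|k}$ is not identically zero;

(c) $E(p_{k+1}-p_k^+)\le\Pi\big(y_{k+N+1}-f(y_{k+N})\big)+\varepsilon$.

*Proof.* See Appendix I. ∎

**Theorem 1.** Under the assumptions of Section II, the following hold.

(i) The state tends to zero along every convex run, for every horizon, if and only if (C1) and (C2) hold. In that case,
$$\sum_{k=0}^\infty\ell(x_k,u_k)\le E(p_0)+\Pi(x_{N|0})+\nabla V(x_{N|0})^\top x_{N|0}. \tag{6}$$
If also $0\in\mathcal C_k$ for all $k$, then the origin is UGAS for each $N$.

(ii) If (C2) fails, then every sufficiently large horizon admits a convex run whose state is periodic and not identically zero. Its sets $\mathcal C_k$ are periodic half-spaces.

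(iii) The state tends to zero along every run, convex or not, for every horizon, if and only if (3) holds.

*Proof.* See Appendix II. ∎

**Corollary 1.** Let $V(x)=x^\top Px$ with $P\succeq0$, let $\kappa(x)=Kx$, and put $A_K=A+BK$. Then (C1) and (C2) hold if and only if $A_K$ is Schur and, for all $|z|=1$,
$$Q+K^\top RK+A_K^\top PA_K-P\preceq(zI-A_K)^*(P+\Pi)(zI-A_K). \tag{7}$$

*Proof.* See Appendix II. ∎

The classical condition is (7) with zero on the right. By the Kalman–Yakubovich–Popov lemma [17], (7) is equivalent to the existence of a symmetric $S$ with $y'^\top Sy'-y^\top Sy\le s(y,y')$ for all $y,y'$. This is an LMI of size $2n$ in $(P,S)$.

**Remark 1.** A longer horizon never repairs a failure in this class. Given a run of horizon $N$, place the executed step $(x_k,u_k)$ in front of $p_{k+1}$ and use the set $\{u_k\}\times\mathcal C_{k+1}$. This is a run of horizon $N+1$ with the same states.

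### B. Time-invariant constraints

The sets in Theorem 1(ii) couple different stages and need not contain the origin. Both features can be removed by adding copies of the plant.

Let $\kappa(x)=Kx$. For $d$ copies, call $(Z,X_f)$ a *standard pair* if $Z\subset\mathbb R^{(n+m)d}$ and $X_f\subset\mathbb R^{nd}$ are compact polytopes with the origin in their interiors, and
$$(x,Kx)\in Z,\qquad A_Kx\in X_f\qquad\text{for all }x\in X_f.$$
The associated MPC imposes $(x_{i|k},u_{i|k})\in Z$ for $i<N$, and $x_{N|k}\in X_f$.

**Theorem 2.** Let $A_K$ be Schur. The following are equivalent.

(i) For every $N$, every $d$ and every standard pair, the origin is asymptotically stable and attracts all feasible states.

(ii) Condition (C2) holds for one copy.

If (C2) fails, then for every sufficiently large $N$ there are a number $d$ and a standard pair whose MPC has a nonzero periodic orbit.

*Proof.* See Appendix III. ∎

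Thus (C2) is the weakest terminal condition that can replace (3) in the standard stability theorem, if that theorem is to hold regardless of the horizon and the number of coupled copies.

### C. Necessity of cubic growth

**Proposition 1.** Suppose that $1$ is an eigenvalue of $A$, that $\kappa$ is bounded, and that $V(x)=o(|x|^3)$ as $|x|\to\infty$. For every $\rho>0$ and every sufficiently large $N$, there is a convex run with a constant nonzero state. All inputs allowed by its constraints lie in the convex hull of $\{|u|\le\rho\}$ and the range of $\kappa$.

*Proof.* See Appendix IV. ∎

The terminal cost in [1] therefore has the least growth exponent that can solve Problem 1 for the quadcopter with a bounded terminal law. This is a statement about the whole class of constraints. A particular constraint set may need less, as Remark 2 shows.

## V. STAGEWISE INPUT CONSTRAINTS

### A. Arbitrary convex input sets

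Consider Problem 2 for $d$ copies, with $U_t\subset\mathbb R^{md}$ and $V(x)=x^\top Px$. Let $\mathbf u_k$ be the planned input sequence. Up to a constant, the MPC minimizes
$$\mathbf u^\top H\mathbf u+2\mathbf u^\top(Fx_k+e_k),$$
where $H\succ0$ and $F$ are determined by (1), $P$ and $N$. The perturbation $e_k$ represents, for instance, measurement errors or solver residuals. Nominally $e_k=0$.

The loop is *finite-gain stable* if there is a constant $C$ such that
$$\sum_{k=0}^T|\mathbf u_k|^2\le C\Big(|x_0|^2+\sum_{k=0}^T|e_k|^2\Big) \tag{8}$$
for all $T$, $x_0$, $(e_k)$ and $(U_t)$. This notion is suited to marginally stable plants, for which the admissible choice $U_t=\{0\}$ rules out convergence.

The test is formulated for one copy. Put $g_k=-(H\mathbf u_k+Fx_k)$, with blocks $g_{i|k}$, and
$$\zeta_k=(x_{k-N+1},\mathbf u_{k-N+1},\dots,\mathbf u_{k-1}).$$
The successor $\zeta_{k+1}$ is linear in $(\zeta_k,\mathbf u_k)$. Each set $U_k$ is seen by $N$ consecutive plans. With the convention $u_{N|k}=0$, this gives the $N^2$ quadratic forms
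$$\sigma_{ij}(\zeta_k,\mathbf u_k)=g_{i|k-i}^\top\big(u_{i|k-i}-u_{j|k-j}\big),\qquad0\le i<N,\quad0\le j\le N,\quad j\ne i.$$
The test asks for numbers $\lambda_{ij}\ge0$ and a quadratic form $S$ such that, for all $\zeta$, $\mathbf u$ and $x$,
$$S(\zeta^+)-S(\zeta)+\sum_{i,j}\lambda_{ij}\sigma_{ij}(\zeta,\mathbf u)+|\mathbf u|^2\le0,\qquad S(x,0,\dots,0)\ge0. \tag{9}$$

**Theorem 3.** Let $A$ have spectral radius at most one.

(i) If the LMI (9) is feasible, then the loop is finite-gain stable for every $d$. If also the unconstrained MPC is stabilizing and all $U_t$ contain a fixed ball around $0$, then the nominal loop is UGAS.

(ii) If the loop is finite-gain stable for some $d\ge2N^2+2$, then (9) is feasible.

(iii) If $A$ is Schur and $d\ge2N^2+2$, then (9) is feasible if and only if the nominal state tends to zero for all $x_0$ and $(U_t)$.

*Proof.* See Appendix V. ∎

**Remark 2.** Every marginally stable plant passes this test with suitable quadratic weights. Appendix V verifies (8) for all $N$, $d$ and $R$ whenever $P=Q$ and $A^\top QA\preceq Q$. Hence Problems 1 and 2 have different answers for the quadcopter.

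### B. The thrust ball

Let $m=1$ and $N=1$. The MPC then projects a linear feedback $Kx_k$, applied to each axis, onto $U_k$. For the thrust constraint in (4), imposed at the sampling instants,
$$u_k=\operatorname{Proj}_{U_k}(Kx_k),\qquad U_k=\{u\in\mathbb R^d:|u+\bar a_k|\le T_{\max}\}. \tag{10}$$

**Theorem 4.** Let $d\ge2$, let $K$ be any gain with $A_K$ Schur, and put $G(z)=1+K(zI-A_K)^{-1}B$. The loop (10) is UGAS for every reference with $\sup_k|\bar a_k|<T_{\max}$ if and only if
$$\operatorname{Re}G(z)\ge0\quad\text{for all }|z|=1. \tag{11}$$
If (11) fails, then some such reference, with constant magnitude and constant turning rate, admits a nonzero tracking error of constant norm.

*Proof.* See Appendix VI. ∎

## VI. NUMERICAL CASE STUDY

Both examples are evaluated in closed form.

First take $A=B=Q=R=1$ and $K=-1$. Dynamic programming gives $\Pi=(\Pi+1)/(\Pi+2)$, so $\Pi=(\sqrt5-1)/2$. The classical condition requires $P\ge2$, whereas (7) requires
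$$P\ge(5-\sqrt5)/4\approx0.691.$$
The exact condition is therefore strictly weaker. For $0<P<(5-\sqrt5)/4$, the unconstrained MPC is stable at every horizon, but Theorems 1 and 2 give convex constraints with periodic orbits.

Next consider two horizontal axes of (4), both with drag coefficient $\delta>0$, sampling period $h$ and feedback $-k_1\tilde p-k_2\tilde v$. With $a=e^{-\delta h}$, exact discretization gives
$$\frac1{G(z)}=1+\frac{k_1h}{\delta(z-1)}+\frac{(k_2\delta-k_1)(1-a)}{\delta^2(z-a)}.$$
On the unit circle, $\operatorname{Re}(z-1)^{-1}=-1/2$, and $\operatorname{Re}(z-a)^{-1}$ ranges from $-1/(1+a)$ to $1/(1-a)$. For stabilizing gains, (11) is thus equivalent to
$$k_1\Big(1+\frac{\delta h}2\Big)\le\delta(\delta+k_2),\qquad\frac{k_1\delta h}2+(k_2\delta-k_1)\tanh\frac{\delta h}2\le\delta^2.$$
Take $\delta=0.26$ and $h=0.05$, the values for the first axis in [1], and $k_2=4$. The largest admissible $k_1$ is approximately $1.10$. The gain $k_1=4$ gives a well-damped linear loop, yet it fails to track some strictly feasible turning reference from some initial state.

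## VII. CONCLUSIONS AND FUTURE WORK

For linear plants with quadratic stage costs, the classical terminal condition is exact when the constraints are only known to keep the shifted plan feasible and the horizon is arbitrary. If the constraints are also convex, it is replaced by (C1) and (C2). For a quadcopter with a bounded terminal law, both cases exclude subcubic terminal costs. Stagewise input sets permit quadratic costs and have exact tests of their own.

Necessity in Theorems 2 and 3 uses a number of copies that depends on the horizon. An exact test for the three-dimensional thrust ball with $N\ge2$ remains open.

## APPENDIX I. PROOF OF LEMMA 1

All $O(\cdot)$ terms are uniform in $k$, $t$ and $N$.

*The end of the plan.* Put $\xi_\tau=y_\tau-f(y_{\tau-1})$. Choose $n_1\ge1$ and, for each $\tau$, a trajectory $\eta^\tau$ that vanishes for $t<\tau-n_1$, ends in the state $\xi_\tau$ at time $\tau$, and costs at most $\Pi(\xi_\tau)+\varepsilon/2$. Make these choices $L$-periodically. Define
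$$r^\tau_t=(y_t,\kappa(y_t))+\sum_{t<\tau'\le\tau}\eta^{\tau'}_t,\qquad t<\tau.$$
Since $f(y_t)+\xi_{t+1}=y_{t+1}$, this is a trajectory with final state $y_\tau$. Extending $r^\tau$ by one step of $\kappa$ and adding $\eta^{\tau+1}$ gives $r^{\tau+1}$. For $t\le\tau-n_1$, the entry $r_t^\tau$ does not depend on $\tau$. These entries form an $L$-periodic trajectory $r$.

*Slow modulation.* By controllability, there is a trajectory $\hat r$ that vanishes for $t<0$ and equals $r$ for $t\ge n$. Then $q_t=\hat r_t-\hat r_{t-L}$ is a finitely supported trajectory with $\sum_jq_{t-jL}=r_t$.

For a bounded Lipschitz function $\phi$ and $w\in\{q,b\}$, define the trajectory
$$[\phi,w]^k_t=\sum_{j\in\mathbb Z}\phi\Big(\frac{jL-k}N\Big)w_{t-jL}.$$
It satisfies
$$[\phi,w]^k_t=\phi\Big(\frac{t-k}N\Big)\sum_jw_{t-jL}+O(1/N),\qquad[\phi,w]^{k+1}_t-[\phi,w]^k_t=O(1/N). \tag{12}$$
Both error terms vanish if $\phi$ is constant within a sufficiently large $O(1/N)$ distance of $(t-k)/N$.

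*The plans.* Choose Lipschitz functions as follows:

- $\psi=1$ on $(-\infty,0.1]$ and $\psi=0$ on $[0.2,\infty)$;
- $\phi\not\equiv0$ is supported in $[0.3,0.4]$;
- $\chi=1$ on $(-\infty,0.6]$ and $\chi=0$ on $[0.7,\infty)$.

Let $p_k$ be the restriction to $[k,k+N]$ of
$$\theta[\psi,b]^k+\alpha_k[\phi,b]^k+\big(r^{k+N}-[\chi,q]^k\big). \tag{13}$$
For large $N$, the three terms have disjoint supports. Near $t=k$, expression (13) equals $\theta\sum_jb_{t-jL}$, which does not depend on $k$. This gives $x_{0|k+1}=x_{1|k}$, and it gives (b) for a small fixed $\theta>0$. Near $t=k+N$, the expression equals $r^{k+N}$, so $x_{N|k}=y_{k+N}$.

The middle term stores cost. We have $E(p_k)=M_k+\alpha_k^2M_k'$ with $L$-periodic $M_k$ and $M_k'$. By (12), periodicity, and the error bound for Riemann sums of Lipschitz functions,
$$M_k=MN+O(1),\qquad M_k'=M'N+O(1),$$
with constants $M\ge0$ and $M'>0$. Choose $\alpha_k>0$ so that $E(p_k)=(M+M')N+c_{k+N}$. This proves (a). The sequence $\alpha_k$ is $L$-periodic, and $\alpha_k=1+O(1/N)$.

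Finally, by (12), $p_{k+1}-p_k^+$ is the sum of $\eta^{k+N+1}$ and a sequence with disjoint support whose entries are $O(1/N)$. Its running cost is at most $\Pi(\xi_{k+N+1})+\varepsilon/2+O(1/N)$. This proves (c). ∎

## APPENDIX II. PROOFS OF THEOREM 1 AND COROLLARY 1

Consider plans with $x_{0|k+1}=x_{1|k}$. Put $\Delta_k=p_{k+1}-p_k^+$. This plan starts at $0$ and ends at $\xi=x_{N|k+1}-f(x_{N|k})$, so $E(\Delta_k)\ge\Pi(\xi)$. Since $E$ is quadratic,
$$E'(p_{k+1})\Delta_k=E(p_{k+1})-E(p_k^+)+E(\Delta_k).$$
Moreover, $E(p_k^+)=E(p_k)-\ell(x_k,u_k)+\ell_\kappa(x_{N|k})$. Hence
$$J'(p_{k+1})\Delta_k=E(p_{k+1})-E(p_k)+\ell(x_k,u_k)+s(x_{N|k},x_{N|k+1})+E(\Delta_k)-\Pi(\xi). \tag{14}$$

*Sufficiency in (i).* Let $S(y)$ be the infimum of $\sum s(y_t,y_{t+1})$ over all finite sequences from $0$ to $y$. Such a sequence can be closed by one step from $y$ to $0$. Thus (C2), $\nabla V(0)=0$ and (2) give
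$$S(y)\ge-s(y,0)=\ell_\kappa(y)-\Pi(f(y))\ge-\Pi(y).$$
By definition, $S(y')\le S(y)+s(y,y')$. As $s(y,f(y))\le0$, we obtain $S(y)\ge S(f^j(y))\ge-\Pi(f^j(y))$ for all $j$. Condition (C1) now yields
$$0\le S(y)\le s(0,y)=\Pi(y)+\nabla V(y)^\top y.$$

Along a convex run, optimality gives $J'(p_{k+1})\Delta_k\le0$. By (14), the nonnegative quantity $W_k=E(p_k)+S(x_{N|k})$ satisfies
$$W_{k+1}\le W_k-\ell(x_k,u_k).$$
This proves (6) and convergence.

If $0\in\mathcal C_k$, comparison with the zero input sequence bounds $p_k$, and hence $W_k$, by a class-$\mathcal K_\infty$ function of $|x_k|$. Since $W_k\ge x_k^\top Qx_k$, UGAS follows.

*Necessity in (i), and (ii).* Suppose that (C1) fails at $y$. Take $N\ge n$ and a plan $p_0$ ending at $y$. Singleton sets give a convex run with $p_{k+1}=p_k^+$. Its states $x_{N+j}=f^j(y)$ do not tend to zero.

Suppose that (C2) fails. Extend the violating cycle periodically, and choose a period $L>n$. Let $\bar s<0$ be the mean of $s(y_t,y_{t+1})$. Define a periodic sequence by
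$$c_{t+1}-c_t=\bar s-s(y_t,y_{t+1}).$$
Apply Lemma 1 with $\varepsilon=|\bar s|/3$. Then (14) gives
$$J'(p_{k+1})(p_{k+1}-p_k^+)\le\bar s+2\varepsilon<0\quad\text{for all }k. \tag{15}$$
Let $\mathcal C_k$ consist of the input sequences whose plan $p$ from $x_k$ satisfies $J'(p_k)(p-p_k)\ge0$. By (15), this is a half-space containing the inputs of $p_{k-1}^+$. By strict convexity, $p_k$ is the unique minimizer over it. Lemma 1(b) completes the proof of (ii).

*Part (iii).* Under (3), we have $J(p_{k+1})\le J(p_k^+)\le J(p_k)-\ell(x_k,u_k)$, so $x_k\to0$.

Conversely, suppose that $\beta=V(f(y))-V(y)+\ell_\kappa(y)>0$ for some $y$. Apply Lemma 1 with $y_t=y$, $c_t=0$ and $\varepsilon=\beta/2$. Then
$$J(p_{k+1})-J(p_k^+)=\ell(x_k,u_k)-\beta<0.$$
Let $\mathcal C_{k+1}$ consist of the input sequences of these two plans. This gives a run that does not converge to zero. ∎

*Corollary 1.* Condition (C1) says that $A_K$ is Schur. Let $M$ be the left side of (7). Direct expansion gives
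$$s(y,y')=(y'-A_Ky)^\top(P+\Pi)(y'-A_Ky)-y^\top My+V(y')-V(y).$$
The last two terms cancel around a cycle. By the discrete Fourier transform, (C2) for cycles of length $L$ is equivalent to (7) at the $L$th roots of unity. The roots of unity are dense in the circle. ∎

## APPENDIX III. PROOF OF THEOREM 2

For $d$ copies, $s$ is the sum of the functions (5) of the individual copies, so (C2) is inherited. A standard pair produces convex runs, and Theorem 1 gives attraction. Near the origin, the plan generated by $K$ is feasible. Hence $p_0\to0$ as $x_0\to0$, and (6) gives stability.

Now suppose that (C2) fails. Take a sufficiently large $N\ge n+2$ and the $L$-periodic plans satisfying (15), where $L>n$. Indices $k$ are read modulo $L$.

*Step 1: Adding copies.* Let $\mathcal P$ be the finite-dimensional space of all $L$-periodic sequences of plans for one copy with $x_{0|k+1}=x_{1|k}$. Keep the given plans in the first copy. For each element of a basis of $\mathcal P$, add a copy carrying a small nonzero multiple of that element. If the multiples are small enough, (15) still holds.

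From now on, $p_k$ denotes the stacked plan. Put $y_k=x_{N|k}$ and
$$\mathcal Y=\operatorname{span}\{A_K^jy_k:j\ge0,\ 0\le k<L\}.$$
For each $\pi\in\mathcal P$, a linear combination of the added copies defines a map $T_\pi:\mathbb R^{nd}\to\mathbb R^n$. It commutes with $A_K$ and sends $x_{i|k}$ to the corresponding state $x^\pi_{i|k}$ of $\pi$.

The states $x_{i|k}$ with $1\le i<N$ are linearly independent modulo $\mathcal Y$. To see this, suppose that $\sum c_{ik}x_{i|k}\in\mathcal Y$. Then $\sum c_{ik}x^\pi_{i|k}=0$ for every $\pi$ whose terminal states vanish.

- First let $\pi$ consist of one pulse in one plan, with its nonzero states in positions between $2$ and $N-1$. Those states are independent, and every such position can be covered. Hence $c_{ik}=0$ for $i\ge2$.
- Next let the executed trajectory of $\pi$ contain one pulse per period, and let each plan return to zero within $n$ steps after its first step. Varying the phase of the pulse gives $c_{1k}=0$.

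Consequently, these states have dual functionals $\mu_{ik}$ that vanish on $\mathcal Y$. Put $\mu=\sum\mu_{ik}$.

One more functional is needed. Choose $\pi\in\mathcal P$ whose plans rest at zero and then move, in their last $n$ steps, to the same state $a\ne0$. Choose $W\succ0$ with $A_K^\top WA_K\preceq W$, and set
$$\nu(x)=\frac{a^\top WT_\pi x}{a^\top Wa}.$$
Then $\nu(y_k)=1$ and $|\nu(A_K^jy_k)|\le1$ for all $j$.

*Step 2: Polytopes that leave only a segment feasible.* Define
$$X_f^0=\operatorname{conv}\{\pm A_K^jy_k:j\ge0,\ 0\le k<L\},$$
$$Z^0=\operatorname{conv}\Big(\{(x_{i|k},u_{i|k}):0\le i<N,\ 0\le k<L\}\cup\{(x,Kx):x\in X_f^0\}\Big).$$
The hull of finitely many generators of $X_f^0$ is a neighborhood of $0$ in $\mathcal Y$, and the generators tend to zero. Both sets are therefore polytopes.

We claim that every plan from $x_{0|k}$ that is feasible for $(Z^0,X_f^0)$ lies on the segment between $p_k$ and $p_{k-1}^+$. Write a point $(x,u)\in Z^0$ as a convex combination, with weight $w_{ij}$ on $(x_{i|j},u_{i|j})$. Then
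$$\mu_{1j}(x)=w_{1j}+w_{0,j+1},\qquad\mu_{ij}(x)=w_{ij}\quad(i\ge2),$$
$$\mu_{i+1,j}(Ax+Bu)=w_{ij}\quad(0\le i\le N-2).$$
Thus positive weight persists while its position index is below $N$, and that index grows by at most one per step. If some $w_{0j}$ were positive at a stage $l\ge1$, the final state would have positive weight at an index at most $N-l$. This is impossible because $\mu=0$ on $X_f^0$.

At all stages $l\ge1$, we therefore have $u=\Gamma x$. Here $\Gamma$ is a linear map that equals $K$ on $\mathcal Y$ and sends $x_{i|j}$ to $u_{i|j}$ for $1\le i<N$. At stage $0$, the state is $x_{0|k}=x_{1|k-1}$, so the input is a convex combination of $u_{0|k}$ and $u_{1|k-1}$. Both $p_k$ and $p_{k-1}^+$ follow $\Gamma$ after stage $0$. The claim follows.

*Step 3: Making the origin interior.* By (15), for a small $\varepsilon>0$ and all $k$, the plan $p_k$ minimizes the linear function
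$$J'(p_k)p+\varepsilon\sum_{i=0}^{N-1}\mu(x_i)+\varepsilon\nu(x_N)$$
over this segment. Apply linear programming duality to the initial condition and the dynamics. This gives linear functionals $\varphi_0,\dots,\varphi_N$, depending on $k$, with three properties:

- On plans starting at $x_{0|k}$, the sum $\sum_{i<N}\varphi_i(x_i,u_i)+\varphi_N(x_N)$ equals $J'(p_k)p$ up to a constant.
- The point $(x_{i|k},u_{i|k})$ minimizes $\varphi_i+\varepsilon\mu$ over $Z^0$.
- The point $y_k$ minimizes $\varphi_N+\varepsilon\nu$ over $X_f^0$.

These minima are nonpositive, since both sets contain $0$. The same points maximize $\mu$ and $\nu$, respectively, with value $1$. Hence they also minimize the functionals $\varphi_i$ themselves, with values at most $-\varepsilon$.

Let $\mathcal E$ be the symmetric convex hull of the $A_K$-orbits of a basis of $\mathbb R^{nd}$. It is an invariant polytope with $0$ in its interior. Let $\mathcal B$ be a polytope with $0$ in its interior that contains $(x,Kx)$ for all $x\in\mathcal E$. For $\theta>0$,
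$$Z=\operatorname{conv}(Z^0\cup\theta\mathcal B),\qquad X_f=\operatorname{conv}(X_f^0\cup\theta\mathcal E)$$
form a standard pair. For small $\theta$, all of the finitely many functionals $\varphi_i$ exceed $-\varepsilon$ on the added sets, so their minimizers are retained.

Thus $p_k$ minimizes $J'(p_k)p$ over all feasible plans from $x_{0|k}$. By strict convexity, it is the unique minimizer of $J$. The states $x_{0|k}$ form the required periodic orbit. ∎

## APPENDIX IV. PROOF OF PROPOSITION 1

Choose $a\ne0$ with $Aa=a$, scaled so that it can be reached from $0$ in $n$ steps with $|u|\le\rho$. The same inputs move $ja$ to $(j+1)a$. For an integer $t\ge2$ and $N>nt$, let $p$ rest at $a$ and then repeat this maneuver so that it ends at $y=ta$. Set $p_k=p$ for all $k$. The executed state is always $a$.

The difference $\Delta=p-p^+$ has $O(t)$ nonzero entries, all bounded independently of $t$ and $N$. Hence $E(\Delta)=O(t)$. Its final state is $-B\kappa(y)$, which is bounded. Convexity and $V\ge0$ give
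$$|\nabla V(y)|\le|y|^{-1}\max_{|x|\le2|y|}V(x)=o(t^2).$$
By (14),
$$J'(p)\Delta=\ell(a,0)+E(\Delta)-\nabla V(y)^\top B\kappa(y)-\ell_\kappa(y)\le o(t^2)-t^2a^\top Qa.$$
Fix $t$ large enough that this is negative. Then $p$ minimizes $J$ on the segment between $p$ and $p^+$. Take $\mathcal C_k$ to be the corresponding segment of input sequences. ∎

## APPENDIX V. PROOFS OF THEOREM 3 AND REMARK 2

Let $\sigma^e_{ij}$ be $\sigma_{ij}$ with $g$ replaced by $g-e$. For several copies, all quadratic forms are summed over the copies. A feasible plan is optimal exactly when $g_{i|k}-e_{i|k}$ is an outward normal to $U_{k+i}$ at $u_{i|k}$ for every $i$. Hence $\sigma^e_{ij}\ge0$ in closed loop for $k\ge N-1$. Since the zero sequence is feasible, there is also a constant $c$ with
$$|\mathbf u_k|\le c(|x_k|+|e_k|). \tag{16}$$

*Part (i).* Fix $T$. Replace $U_t$ by $\{0\}$ for $t\ge T+N$, and $e_k$ by $0$ for $k>T$. The plans up to time $T$ are unchanged, and $\mathbf u_k=0$ for $k\ge T+N$. In particular, $S(\zeta_k)\ge0$ for large $k$.

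Sum (9) from $k=N-1$ and use $\sigma^e_{ij}\ge0$. With $\|\cdot\|$ denoting the $\ell_2$ norm, this gives
$$\sum_{k\ge N-1}|\mathbf u_k|^2\le S(\zeta_{N-1})+c'\|e\|\,\|\mathbf u\|.$$
The first $N-1$ plans and $\zeta_{N-1}$ are bounded by means of (16). Young's inequality then gives (8).

Now let $e=0$ and let every $U_t$ contain the ball of radius $\rho$. By (8), we have $|\mathbf u_k|\ge\rho$ for at most $C|x_0|^2/\rho^2$ values of $k$. At those times, (16) bounds the growth of $|x_k|$ by a fixed factor. At all other times, the plan is interior and the exponentially stable unconstrained law applies. Therefore
$$|x_k|\le c_1^{\,1+C|x_0|^2/\rho^2}\gamma^k|x_0|$$
for constants $c_1\ge1$ and $\gamma\in(0,1)$. This proves UGAS.

*Part (ii).* Fix $C>0$. For one copy, consider arbitrary finitely supported sequences $(\mathbf u,e)$ on $\mathbb Z$, with $x=0$ in the remote past. Associate with each sequence the vector in $\mathbb R^{N^2+1}$ whose components are the sums over time of
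$$\sigma^e_{ij}\quad\text{and}\quad|\mathbf u|^2-C|e|^2. \tag{17}$$
These sums have finitely many nonzero terms. Let $\mathcal K$ be the convex cone generated by these vectors. There are two cases.

*Case 1: $\mathcal K$ contains a strictly positive vector.* Positivity persists if time $k$ is weighted by $r^{-2k}$, for any $r>1$ close enough to $1$. Since $r$ exceeds the spectral radius of $A$, Parseval's identity expresses the weighted sums as integrals over $|z|=r$. The integrand is the value of (17) at $k=0$ on the complex solution $z^k(\hat x(z),\hat{\mathbf u}(z),\hat e(z))$ given by the $z$-transforms, summed over its real and imaginary parts.

Approximate the integrals by finite sums and apply Carathéodory's theorem for cones. This gives at most $N^2+1$ such solutions whose values add up to a strictly positive vector. Place their real and imaginary parts in separate copies, and leave any further copies at zero. On $d\ge2N^2+2$ copies, every form in (17) then equals $r^{2k}$ times a positive constant.

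Define
$$U_k=\operatorname{conv}\{0,u_{0|k},u_{1|k-1},\dots,u_{N-1|k-N+1}\}.$$
The inequalities $\sigma^e_{ij}\ge0$ are exactly the optimality conditions for these sets. We have obtained a closed-loop solution on which $\sum(|\mathbf u_k|^2-C|e_k|^2)$ diverges. Thus (8) fails for this $C$.

*Case 2: $\mathcal K$ contains no strictly positive vector.* Separation gives a nonzero vector $(\lambda,\tau)\ge0$ such that
$$\sum_k\Big(\sum_{i,j}\lambda_{ij}\sigma^e_{ij}+\tau(|\mathbf u_k|^2-C|e_k|^2)\Big)\le0 \tag{18}$$
for all finitely supported sequences.

We must have $\tau>0$. Indeed, fix $i$ and let $u_{i|0}$ be a unit vector, with all other planned inputs zero. Choose $e$ so that $(g-e)_{i|0}=u_{i|0}$ and $(g-e)_{j|i-j}=0$ for $j\ne i$. The forms $\sigma^e_{ij}$ with this first index then have sum $1$, and all others vanish. If $\tau=0$, inequality (18) would force $\lambda=0$.

Normalize $\tau=1$, set $e=0$, and write $\omega=-\sum\lambda_{ij}\sigma_{ij}-|\mathbf u|^2$. Let $S(\zeta)$ be the infimum of $\sum\omega$ over finite input histories that lead from $0$ to $\zeta$.

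Controllability gives such a history depending linearly on $\zeta$, so $S$ has a quadratic upper bound. Continuing any history by zero inputs and using (18) gives a quadratic lower bound. This lower bound is zero when $\zeta=(x,0,\dots,0)$. The histories form a vector space on which $\sum\omega$ is quadratic, so $S$ satisfies the parallelogram law. Being locally bounded, $S$ is a quadratic form. By definition, $S(\zeta^+)\le S(\zeta)+\omega$, which proves (9).

If (8) holds with constant $C$, only Case 2 is possible.

*Part (iii).* If (9) is feasible, then $u_k\to0$ by (i), and hence $x_k\to0$.

Otherwise, Case 1 occurs for every $C$. Let $C\to\infty$ and $r\to1$, normalizing the stacked solutions by $|\mathbf u_0|=1$. Then $|e_0|^2\le1/C$. The resolvent of $A$ is bounded near the unit circle, so a subsequence of the frequencies and amplitudes converges. The limit has $e=0$, $\sigma_{ij}\ge0$ and $|\mathbf u_k|=1$ for all $k$. With the sets $U_k$ defined as above, it is a nominal closed-loop solution. By (16), its state does not tend to zero. ∎

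*Remark 2.* Put $a_i=x_{i|k}^\top Qx_{i|k}$. Comparison with the plan whose inputs are set to zero from stage $i$ onward gives
$$\sum_{j=i+1}^Na_j+\sum_{j=i}^{N-1}u_{j|k}^\top Ru_{j|k}\le(N-i)a_i+2|e_k||\mathbf u_k|.$$
Backward induction on $i$ yields $a_N\le a_i+c_2|e_k||\mathbf u_k|$. The case $i=0$ then gives $a_N-a_0\le-c_3|\mathbf u_k|^2+c_4|e_k||\mathbf u_k|$, with $c_3>0$. For the shift with $\kappa=0$,
$$J(p_k^+)\le J(p_k)+a_N-a_0,\qquad J(p_{k+1})\le J(p_k^+)+2|e_{k+1}|\big(|\mathbf u_k|+|\mathbf u_{k+1}|\big).$$
Summing these inequalities and using $J(p_T^+)\ge0$, (16) and Young's inequality proves (8). ∎

## APPENDIX VI. PROOF OF THEOREM 4

Put $w_k=Kx_k-u_k$. Then
$$x_{k+1}=A_Kx_k-Bw_k,\qquad u_k=KA_K^kx_0-(Gw)_k,$$
where $G$ also denotes the causal system with transfer function $G(z)$.

Assume (11), and let $\varepsilon=T_{\max}-\sup_k|\bar a_k|>0$. The vector $w_k$ is an outward normal to $U_k$ at $u_k$, and $U_k$ contains the ball of radius $\varepsilon$. Hence $w_k^\top u_k\ge\varepsilon|w_k|$. Causality and Parseval's identity give $\sum_{k\le T}w_k^\top(Gw)_k\ge0$. It follows that
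$$\varepsilon\sum_{k=0}^T|w_k|\le\sum_{k=0}^T|KA_K^kx_0|\,|w_k|.$$

For $x_0$ in a bounded set, $|KA_K^kx_0|\le\varepsilon/2$ after a fixed number of steps. The earlier terms are bounded because $|u_k|\le2T_{\max}$. Thus $\sum|w_k|$, and therefore $\sum|x_k|$, is uniformly bounded. Within a uniformly bounded time, the state enters a small $A_K$-invariant ellipsoid on which the projection is inactive. This proves UGAS.

Conversely, let $\operatorname{Re}G(z)<0$ with $|z|=1$. Identify the plane of two axes with $\mathbb C$, and leave the other axes at zero. For $\theta>0$, set
$$w_k=\theta T_{\max}z^k,\qquad x_k=-(zI-A_K)^{-1}Bw_k,\qquad u_k=-G(z)w_k,$$
$$\bar a_k=T_{\max}\big(1+\theta G(z)\big)z^k.$$
For small $\theta$, the constant $|\bar a_k|$ is less than $T_{\max}$. The point $\bar a_k+u_k=T_{\max}z^k$ lies on the thrust sphere, and $w_k$ is an outward normal there. Hence (10) holds, while $|x_k|$ is constant and positive. ∎
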